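# Transfer Learning for High-dimensional Quantile Regression with Unknown Noise Scales: Four Observations per Source Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning for sparse quantile regression when the studies differ in noise level as well as in their coefficients. Study $k$ has $n_k$ observations and an unknown noise scale $\sigma_k\in[1,\Lambda]$, and its coefficient lies within $\ell_1$-distance $m$ of the $s$-sparse target. We show that the effective sample size is $I=\sum_k n_k/\sigma_k^2$. If every source has at least four observations, a short sequence of linear programs attains the $\ell_1$ and $\ell_2$ rates that are minimax when all scales are known. The number four cannot be lowered. With three, two or one observations per source, the term $s\log p/I$ in the squared error must in the worst case be multiplied by $\log(e\Lambda)$, $\Lambda^{1/2}$ or $\Lambda$, respectively, and our estimator attains each factor. For a common noise scale, the result sharpens the main theorem of Qiao, He and Zhou (2024) to the minimax rate and lowers its target sample requirement from $s^2\log p$ to $\log p$.

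## 1 Introduction

Transfer learning draws on auxiliary studies to estimate a model for which few observations are available. In high-dimensional regression, the usual method fits a penalized model to the pooled studies and then corrects it on the target (Bastani, 2021; Li et al., 2022; Tian & Feng, 2023). Qiao et al. (2024) developed this method for quantile regression. With $n_0$ target observations, $N$ observations in total and contrasts of $\ell_1$-norm at most $m$, their Theorem 3.1 gives, for well-conditioned designs,
$$
\|\hat\beta-\beta^*\|_2^2\lesssim \frac{s\log p}{\sqrt{n_0N}}+m\sqrt{\frac{\log p}{n_0}},\tag{1}
$$
provided that $n_0\gtrsim s^2\log p$ and $m\le s\sqrt{\log p/n_0}$.

The constant in (1) depends on a lower bound for the error densities of all studies, so it is governed by the noisiest source. One would like to give precise sources more weight. However, their noise levels are unknown, and a source with fewer than $s$ observations cannot be fitted on its own. We determine how large the sources must be for this ignorance to cost nothing, and what it costs otherwise.

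**Comparison with earlier work and our contribution**

Related quantile procedures are studied by Zhang & Zhu (2022), Huang et al. (2022) and Jin et al. (2024). In linear regression with comparable noise levels and $m\lesssim s\sqrt{\log p/n_0}$, the minimax squared error is $s\log p/N+m^2\wedge m\sqrt{\log p/n_0}$ (Li et al., 2022; He et al., 2024).

The closest work is Bai et al. (2024), who allow the error densities to differ and call this residual shift. In our notation, the variance term in their upper bound has effective sample size
$$
\Big(\sum_k n_k/\sigma_k\Big)^2\Big/N .\tag{2}
$$
Their theorem requires $n_0\gtrsim s^4\log^2p$, and their screening step fits each source separately. They point out that their upper and lower bounds differ in their dependence on the densities. Unlike Qiao et al. (2024) and the present paper, they need no similarity condition on the Hessians. Xing et al. (2026) weight individual observations using estimated error densities, for a fixed number of large sources with errors independent of the covariates. Chakraborty & Maity (2026) study adaptation to unknown biases rather than unknown noise levels.

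Weighting the check loss by the error density is classical (Koenker, 2005). So is estimating weights from a few replicates (Neyman & Scott, 1948; Carroll & Cline, 1988). For a common normal mean, the Neyman–Scott estimating equation uses groups of three or more observations. Mean estimation with one observation per unknown variance is studied by Chierichetti et al. (2014), Liang & Yuan (2020) and Compton & Valiant (2024). Our use of a decreasing scale resembles the iterative truncation of Liang & Yuan (2020). Those mean estimators exploit symmetry of the errors, which a quantile model does not provide.

Our main theorem replaces (1) by
$$
\|\hat\beta-\beta^*\|_2^2\lesssim \Gamma_r\frac{s\log p}{I}+m^2\wedge m\sigma_0\sqrt{\frac{\log p}{n_0}},\qquad I=\sum_{k=0}^K\frac{n_k}{\sigma_k^2},
$$
when every source has at least $r$ observations. The factor $\Gamma_r$ is as follows.

| $r$ | 1 | 2 | 3 | 4 |
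|---|---|---|---|---|
| $\Gamma_r$ | $\Lambda$ | $\Lambda^{1/2}$ | $\log(e\Lambda)$ | $1$ |

The information $I$ is never smaller than (2), and it can be larger by a factor of order $\Lambda$. For $r=4$ we match the lower bound for estimators that are told every scale. For $r\le3$ we prove that $\Gamma_r$ cannot be improved in order. To our knowledge, the threshold and these three factors are new.

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the quantile level $\tau$, the constants $C_0,C_1$ of Section 3 and the tuning constant $A$. In particular, they do not depend on $K$ or $\Lambda$. Throughout, $p\ge5$ and $1\le s\le p$.

## 2 Methodology

### 2.1 Problem setup

Study $0$ is the target and studies $1,\dots,K$ form the transferring set. The studies are independent. Study $k$ consists of $n_k$ independent copies of $(x^{(k)},y^{(k)})$, where
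$$
y^{(k)}=(x^{(k)})^{\mathrm T}\omega^{(k)}+\epsilon^{(k)},\qquad \mathbb P(\epsilon^{(k)}\le0\mid x^{(k)})=\tau .
$$
The coefficients satisfy $\omega^{(0)}=\beta^*$, $\|\beta^*\|_0\le s$ and $\|\omega^{(k)}-\beta^*\|_1\le m$. With $\rho_\tau(u)=u\{\tau-\mathbb 1(u<0)\}$, the population loss of study $k$ is
$$
Q_k(\theta)=\mathbb E\big\{\rho_\tau(y^{(k)}-(x^{(k)})^{\mathrm T}\theta)-\rho_\tau(\epsilon^{(k)})\big\}.
$$

Each study has a noise scale $\sigma_k$, in the sense of Assumption 3.1 below. We know only an interval containing all the scales. After rescaling the responses, this interval is $[1,\Lambda]$.

### 2.2 The proposed algorithm with unknown noise scales

Fix $r\in\{1,2,3,4\}$ such that $n_k\ge r$ for all $k\ge1$. Reserve $n'=\lceil n_0/2\rceil$ target observations for debiasing. Cut the rest of the target, and each source, into disjoint groups of size $r$, discarding remainders. Let $k(i)$ be the study containing group $i$.

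One member $(x_i,y_i)$ of group $i$ is used for fitting. The other $r-1$ members, called *probes*, determine its weight. Given a pilot $\theta$ and a resolution $b\in[1,\Lambda]$, let $U_i$ be the largest absolute residual of the probes at $\theta$. Put $v_i=1\wedge(b/U_i)$ and
$$
w_i(\theta,b)=\begin{cases}1,&r=1,\\ v_i^2\vee(b/\Lambda)^{1/2},&r=2,\\ v_i,&r=3,4.\end{cases}\tag{3}
$$

A pilot with error $b$ cannot distinguish scales below $b$. We therefore alternate between fitting and halving $b$. Let $\mathcal R_b$ be the map that keeps the $s$ entries of largest magnitude, sets the others to zero, and rounds to the nearest multiple of $b/(2\sqrt s)$. Rounding leaves finitely many relevant pilots, which allows us to reuse the same data in every round.

**Algorithm 1: Probe-weighted transfer**

*Input:* the data, $r$, $s$, $\Lambda$ and a constant $A$. Put $J=\lceil\log_2\Lambda\rceil$.

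1. *Transferring step.* For $j=J,J-1,\dots,0$, let $b=2^j$. Take $w_i=1$ if $j=J$, and $w_i=w_i(\mathcal R_b(\hat\omega_{j+1}),b)$ otherwise. Compute
$$
\hat\omega_j\in\arg\min_\theta\Big\{\sum_iw_i\rho_\tau(y_i-x_i^{\mathrm T}\theta)+A\Big(\log p\sum_iw_i^2\Big)^{1/2}\|\theta\|_1\Big\}.
$$
2. *Debiasing step.* On the reserved target observations, compute and return
$$
\hat\beta\in\arg\min_\theta\Big\{\sum_{i=1}^{n'}\rho_\tau\big(y_i^{(0)}-(x_i^{(0)})^{\mathrm T}\theta\big)+A\sqrt{n'\log p}\,\|\theta-\hat\omega_0\|_1\Big\}.
$$

The algorithm solves $J+2$ linear programs. It uses neither $m$ nor any $\sigma_k$.

## 3 Statistical theory

Let $C_0,C_1\ge1$ be constants.

**Assumption 3.1.** For each $k$, the conditional density of $\epsilon^{(k)}$ satisfies $f_k(u\mid x)\le C_0/\sigma_k$ for all $u$, and $f_k(u\mid x)\ge1/(C_0\sigma_k)$ for $|u|\le\sigma_k/C_0$.

**Assumption 3.2.** For each $k$ and each unit vector $u$, $\mathbb E(u^{\mathrm T}x^{(k)})^2\ge1/C_0$ and $\mathbb E\exp(|u^{\mathrm T}x^{(k)}|/C_0)\le2$.

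**Assumption 3.3.** For each nonzero $\alpha\in[0,\infty)^{K+1}$, the function $\sum_k\alpha_kQ_k$ has a minimizer $\omega_\alpha$ with $\|\omega_\alpha-\beta^*\|_1\le C_1m$.

Assumption 3.1 allows errors that are asymmetric, depend on the covariates and have no moments. The density condition of Qiao et al. (2024) implies it with $\Lambda=1$, because a Lipschitz density is bounded. Assumption 3.2 is their sub-exponential condition with bounded eigenvalues.

Assumption 3.3 is the conclusion that their Lemma A.1 draws from Hessian similarity. We impose it for all mixing proportions because our weights are random. When $\Lambda=1$, it is used for only one deterministic $\alpha$.

Assumption 3.3 holds with $C_1=1$ if all covariates are $N(0,\Sigma)$ and the errors are independent of them, with continuous densities satisfying Assumption 3.1. Indeed, Stein's identity gives $\nabla Q_k(\theta)=h_k(\theta)\Sigma(\theta-\omega^{(k)})$, where $h_k(\theta)=\mathbb Ef_k(x^{\mathrm T}(\theta-\omega^{(k)}))$ is positive and continuous. By Brouwer's theorem, the map $\theta\mapsto\sum_k\alpha_kh_k(\theta)\omega^{(k)}/\sum_k\alpha_kh_k(\theta)$ has a fixed point in the convex hull of the $\omega^{(k)}$. This point is stationary, hence a minimizer.

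### 3.1 Estimation with unknown noise scales

For a resolution $b$ and weights $w_i$, define
$$
a_i=1\wedge\frac b{\sigma_{k(i)}},\qquad S=\sum_iw_ia_i,\qquad V=\sum_iw_i^2 .
$$
The curvature of the weighted loss is controlled by $S/b$, and the variance of its score by $V$.

**Proposition 3.1.** (Probe weights) Let Assumptions 3.1 and 3.2 hold, with $m\le1$, $n_0\ge8$ and $I\ge Cs\log p$ for a large enough $C$. Fix $b\in[1,\Lambda]$ and $\theta$ with $\|\theta-\beta^*\|_2\le b$. With probability at least $1-2p^{-6s}$, the weights (3) satisfy
$$
S\gtrsim I,\qquad s\log p\le V\lesssim\Gamma_rS.\tag{4}
$$

**Proposition 3.2.** (One weighted fit) Let $(x_i,y_i)$ be independent observations from studies $k(i)$ satisfying Assumption 3.2. Fix weights $w_i\in[0,1]$, and put $Q=\sum_iw_iQ_{k(i)}$ and $\lambda=A\sqrt{V\log p}$ with $A\ge600C_0$. Fix $\theta^\circ,\theta^c$ such that $\theta^\circ-\theta^c$ is within $\ell_1$-distance $D$ of a $q$-sparse vector, where $0\le q\le p$ and $V\ge(q\vee1)\log p$. Suppose that, for some $\kappa>0$ and $\zeta\ge0$,
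$$
Q(\theta^\circ+d)-Q(\theta^\circ)\ge\kappa\big(\|d\|_2^2-\zeta\|d\|_2\big)\quad\text{whenever }\|d\|_2\le b.\tag{5}
$$
Put $\eta=\lambda/\kappa$ and $E=16(\zeta^2+q\eta^2+D\eta)$, and suppose that $0<E\le b^2$. Then, with probability at least $1-p^{-6(q\vee1)}$, every minimizer $\hat\theta$ of $\sum_iw_i\rho_\tau(y_i-x_i^{\mathrm T}\theta)+\lambda\|\theta-\theta^c\|_1$ satisfies
$$
\|\hat\theta-\theta^\circ\|_2^2+\eta\|\hat\theta-\theta^\circ\|_1\le E .
$$

These propositions lead to the main result. Write
$$
\nu=\sqrt{\frac{\Gamma_r\log p}{I}},\qquad \nu_0=\sigma_0\sqrt{\frac{\log p}{n_0}} .
$$

**Theorem 3.1.** Let Assumptions 3.1–3.3 hold and fix $A\ge600C_0$. There is a constant $c>0$ such that, if
$$
n_0\ge8\vee2\log p,\qquad m+\sqrt s\,\nu\le c,\qquad \nu\le\nu_0,
$$
then, with probability at least $1-5(J+1)p^{-3}$,
$$
\|\hat\beta-\beta^*\|_2^2\lesssim s\nu^2+m^2\wedge m\nu_0,\qquad \|\hat\beta-\beta^*\|_1\lesssim s\nu+m .\tag{6}
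$$
For $r=4$, the condition $\nu\le\nu_0$ always holds. Without Assumption 3.3, we still have $\|\hat\beta-\beta^*\|_2^2\lesssim s\nu^2+m^2$ with the same probability.

**Remark 3.1.** When $\Lambda=1$, we have $I=N$, and (6) reduces the first term of (1) by the factor $\sqrt{N/n_0}$. It also improves the second term when $m\ll\nu_0$. The conditions become $n_0\gtrsim\log p$, $N\gtrsim s\log p$ and $m\le c$. They follow from the conditions for (1) when the constant in $n_0\gtrsim s^2\log p$ is large.

**Remark 3.2.** Take $K_1$ sources of scale $1$ and $\Lambda K_1$ sources of scale $\Lambda$, each with four observations, and let $n_0\lesssim K_1$. Then $I\asymp K_1$, while (2) is of order $K_1/\Lambda$. Algorithm 1 gains the full factor $\Lambda$ in the variance term without being told which sources are precise.

### 3.2 Lower bounds

In this subsection $s\le\sqrt p$, the dimension $p$ exceeds an absolute constant, and $C_0$ exceeds a constant depending on $\tau$. The first bound adapts the argument of Li et al. (2022) to unequal scales.

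**Theorem 3.2.** Fix $m$ and all $n_k,\sigma_k$. For any estimator, which may depend on these quantities, some model satisfying Assumptions 3.1–3.3 has
$$
\|\hat\beta-\beta^*\|_2^2\gtrsim \frac{s\log p}{I}+m^2\wedge m\nu_0\wedge s\nu_0^2
$$
with probability at least $1/2$. The same statement holds for $\|\hat\beta-\beta^*\|_1\gtrsim s\sqrt{\log p/I}+m\wedge s\nu_0$.

Thus, for $r=4$ and $m\le s\nu_0$, both bounds in (6) are minimax for every configuration of sizes and scales covered by Theorem 3.1. The next theorem shows that no estimator has this property for smaller sources.

**Theorem 3.3.** Let $r\in\{1,2,3\}$ and $\Lambda\ge2$. Fix $n_0$, $\sigma_0$ and a number
$$
I_*\ge\Gamma_r\max\{s^2\log p,\;n_0/\sigma_0^2\}.
$$
There is a $K$ for which the following holds with $K$ sources of size $r$. For any estimator, some model satisfying Assumptions 3.1–3.3, with $m=0$ and $I\ge I_*$, has
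$$
\|\hat\beta-\beta^*\|_2^2\gtrsim\Gamma_r\frac{s\log p}{I_*}
$$
with probability at least $1/2$. The same statement holds for $\|\hat\beta-\beta^*\|_1\gtrsim s\sqrt{\Gamma_r\log p/I_*}$. The error densities can be taken Lipschitz with constants $C/\sigma_k^2$.

**Remark 3.3.** The threshold has a simple interpretation. A quantile restriction centers only the sign of an error, so we compute an observation's weight from the other members of its group. The reciprocal of the largest of $r-1$ absolute errors has a finite second moment exactly when $r\ge4$. The lower bound exploits the same restriction: it moves the quantile of a precise source by altering only its tails, where noisier sources conceal the change.

## 4 Conclusion

Under residual shift, the effective sample size for sparse quantile transfer is $\sum_kn_k/\sigma_k^2$. It is attainable in polynomial time with unknown scales once each source has four observations, and we have found the order of the worst-case loss for each smaller size. Our results take the transferring set, a sparsity bound and an interval containing the scales as given. They also require the contrasts and the final error to be below the lower end of that interval. Theorem 3.3 uses errors that depend on the covariates, and we do not determine the threshold for errors independent of them.

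# A Appendix: Proofs of the main results

## A.1 Technical lemmas

**Lemma A.1.** Under Assumptions 3.1 and 3.2, there are $c_0,\mu,\bar\mu>0$, depending only on $C_0$, with the following properties. For every $\theta$,
$$
\|\nabla Q_k(\theta)\|_2\le\bar\mu\|\theta-\omega^{(k)}\|_2/\sigma_k .
$$
If $\|\theta-\omega^{(k)}\|_2\le c_0$, then for every $d$,
$$
Q_k(\theta+d)-Q_k(\theta)-\nabla Q_k(\theta)^{\mathrm T}d\ge\frac{\mu\|d\|_2^2}{\sigma_k\vee\|d\|_2}.
$$

**Lemma A.2.** For observations and weights as in Proposition 3.2, let $\hat Q(\theta)=\sum_iw_i\rho_\tau(y_i-x_i^{\mathrm T}\theta)$. Fix $\theta^\circ$, $T>0$ and an integer $1\le q\le p$ with $V\ge q\log p$. With probability at least $1-p^{-6q}$,
$$
\Xi:=\sup_{\|d\|_1\le T,\ \|d\|_2\le T/\sqrt q}\big|(\hat Q-Q)(\theta^\circ+d)-(\hat Q-Q)(\theta^\circ)\big|\le144C_0T\sqrt{V\log p}.
$$

**Lemma A.3.** Let $1\le q\le\sqrt p$, with $p$ large enough. Consider laws $P_\beta$ indexed by the vectors $\beta\in\{0,h\}^p$ with $q$ nonzero entries. Suppose that $\mathrm{KL}(P_\beta\|P_0)\le q\log p/64$ for all these $\beta$ and some law $P_0$. Then every estimator has $P_\beta(\|\hat\beta-\beta\|_2^2\ge qh^2/8)\ge3/4$ for some $\beta$. The same holds for the event $\|\hat\beta-\beta\|_1\ge qh/4$.

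**Lemma A.4.** Let $r\le3$, $\Lambda\ge2$ and $L=\lfloor\log_2\Lambda\rfloor$. There are a probability vector $(\pi_j)_{j=0}^L$ and densities $g_{j,t}$, $|t|\le1$, with the following properties.

(i) The density $g_{j,t}$ has $\tau$-quantile $t$. It is at most $C2^{-j}$ everywhere, at least $c2^{-j}$ on $[t-2^j,t+2^j]$, and $C4^{-j}$-Lipschitz.

(ii) Put $\iota=\sum_j\pi_j4^{-j}$ and $M_t(y)=\sum_j\pi_j\prod_{a=1}^rg_{j,t_a}(y_a)$ for $t\in[-1,1]^r$. Then $\chi^2(M_t\|M_0)\lesssim\iota\|t\|_2^2/\Gamma_r$.

## A.2 Proof of Proposition 3.1

Study $k$ supplies at least $n_k/16$ groups, and $a_i\ge1/\sigma_{k(i)}$. Hence $B:=\sum_ia_i^2\ge I/16$. We first show that
$$
\mathbb ES\gtrsim B,\qquad \mathbb EV\lesssim\Gamma_r\,\mathbb ES.\tag{7}
$$
For $r=1$, this follows from $1/\Lambda\le a_i\le1$.

Let $r\ge2$ and write $k=k(i)$. A probe residual equals $\epsilon-x^{\mathrm T}(\theta-\omega^{(k)})$, so its density is at most $C_0/\sigma_k$. The probes are independent, and therefore
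$$
\mathbb P(v_i>u)\le1\wedge(2C_0a_i/u)^{r-1},\qquad0<u<1.\tag{8}
$$
Since $\|\theta-\omega^{(k)}\|_2\le2b$, we have $|x^{\mathrm T}(\theta-\omega^{(k)})|\le Cb$ with probability at least $1/2$. Given $x$, the event $|\epsilon|\le t$ has probability at least $c(1\wedge t/\sigma_k)$. Thus
$$
\mathbb P(U_i\le Ct)\gtrsim(1\wedge t/\sigma_k)^{r-1},\qquad t\ge b.\tag{9}
$$

For $r\in\{3,4\}$, taking $t=\sigma_k\vee b$ in (9) gives $\mathbb Ew_i\gtrsim a_i$. By (8),
$$
\mathbb Ew_i^2\le\int_0^12u\{1\wedge(2C_0a_i/u)^{r-1}\}\,du\lesssim\begin{cases}a_i^2\log(e/a_i),&r=3,\\a_i^2,&r=4.\end{cases}
$$
As $a_i\ge1/\Lambda$, this proves (7) in these cases.

For $r=2$, taking $t=b$ in (9) gives $\mathbb Ev_i^2\gtrsim a_i$, so $\mathbb Ew_i\gtrsim a_i+\Lambda^{-1/2}$. By (8), $\mathbb Ew_i^2\le\mathbb Ev_i^4+b/\Lambda\lesssim a_i$. Hence $\mathbb ES\gtrsim B+\Lambda^{-1/2}\sum_ia_i$ and $\mathbb EV\lesssim\sum_ia_i$, which again proves (7).

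Both $S$ and $V$ are sums of independent variables in $[0,1]$. Chernoff's inequalities give $S\ge\mathbb ES/2$ and $V\le C\Gamma_r\mathbb ES$, except with probability $2\exp(-\mathbb ES/8)\le2p^{-6s}$. On this event, Cauchy–Schwarz gives $V\ge S^2/B\gtrsim I$, so $V\ge s\log p$. This proves (4). $\square$

## A.3 Proof of Proposition 3.2

We use convex localization, as in van de Geer (2008). Let $F(d)$ be the penalized objective at $\theta^\circ+d$ minus its value at $\theta^\circ$. Consider the convex set
$$
\mathcal D=\{d:\|d\|_2^2+\eta\|d\|_1\le E\},
$$
and put $T=E/\eta$. Since $E\ge q\eta^2$, each $d\in\mathcal D$ satisfies $\|d\|_1\le T$ and $\|d\|_2\le T/\sqrt{q\vee1}$. Lemma A.2, applied with $q\vee1$, gives $\Xi\le144C_0\kappa E/A<\kappa E/4$ with the stated probability.

Approximate sparsity gives
$$
\|\theta^\circ+d-\theta^c\|_1-\|\theta^\circ-\theta^c\|_1\ge\|d\|_1-2\sqrt q\|d\|_2-2D.
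$$
Because $E\le b^2$, inequality (5) applies on $\mathcal D$. On the boundary of $\mathcal D$,
$$
\begin{aligned}
F(d)/\kappa&\ge\|d\|_2^2+\eta\|d\|_1-(\zeta+2\eta\sqrt q)\|d\|_2-2D\eta-\Xi/\kappa\\
&\ge E/2-\zeta^2-4q\eta^2-2D\eta-\Xi/\kappa\\
&\ge E/4-\Xi/\kappa>0 .
\end{aligned}
$$
Since $F$ is convex and $F(0)=0$, all its minimizers lie in $\mathcal D$. $\square$

## A.4 Proof of Theorem 3.1

**Transferring step.** For $b=2^j$ with $j<J$, define the deterministic set
$$
\mathcal G_b=\Big\{\theta\in\tfrac{b}{2\sqrt s}\mathbb Z^p:\ \|\theta\|_0\le s,\ \|\theta-\beta^*\|_2\le b\Big\}.
$$
Its cardinality is at most $p^s(4\sqrt s+1)^s\le p^{3s}$.

Fix $\theta\in\mathcal G_b$ and consider the fit $\hat\omega$ with weights $w_i(\theta,b)$. Proposition 3.1 applies because $m+\sqrt s\,\nu\le c$. Condition on probes for which (4) holds. The weights are then fixed, and the fitting observations keep their original law. For $j=J$, we have $a_i=w_i=1$ and (4) holds deterministically, so the argument below covers that round too.

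Note that $1/(\sigma_{k(i)}\vee b)=a_i/b$ and $1/\sigma_{k(i)}\le a_i$. Lemma A.1 therefore gives (5) at $\theta^\circ=\beta^*$, with
$$
\kappa=\mu S/b,\qquad\zeta=\bar\mu mb/\mu .
$$
By (4),
$$
\eta=\frac{Ab\sqrt{V\log p}}{\mu S}\lesssim b\sqrt{\frac{\Gamma_r\log p}{S}}\lesssim b\nu .
$$
Apply Proposition 3.2 with $\theta^c=0$, $q=s$ and $D=0$. For $c$ small enough,
$$
\|\hat\omega-\beta^*\|_2^2\le E\le Cb^2(m^2+s\nu^2)\le b^2/64 .\tag{10}
$$

At $b=1$, we apply the proposition a second time. Put $\alpha_k=\sum_{i:k(i)=k}w_i$ and $\theta^\circ=\omega_\alpha$. Assumption 3.3 gives $\nabla Q(\omega_\alpha)=0$ and $\|\omega_\alpha-\omega^{(k)}\|_2\le(C_1+1)m\le c_0$. By Lemma A.1, (5) holds with the same $\kappa$ and with $\zeta=0$. Taking $q=s$ and $D=C_1m$, we find that $e=\hat\omega-\omega_\alpha$ satisfies
$$
\|e\|_2^2\lesssim s\nu^2+m\nu,\qquad\|e\|_1\lesssim s\nu+m.\tag{11}
$$

A union bound makes these conclusions simultaneous over all rounds and all $\theta\in\mathcal G_b$. The failure probability is at most $4(J+1)p^{3s}p^{-6s}\le4(J+1)p^{-3}$.

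On this event, the actual pilots belong to the sets $\mathcal G_b$, by downward induction on $j$. Indeed, suppose that (10) holds for $\hat\omega_{j+1}$ at resolution $2b$, so that its error is at most $b/4$. Hard thresholding gives a nearest $s$-sparse vector and hence at most doubles this error. Rounding adds at most $b/4$. Thus $\mathcal R_b(\hat\omega_{j+1})\in\mathcal G_b$, and (10) holds for $\hat\omega_j$. In particular, $\hat\omega_0$ satisfies (10) with $b=1$, as well as (11).

**Debiasing step.** Condition on all data used so far. Apply Proposition 3.2 to the reserved observations, with unit weights, $\theta^c=\hat\omega_0$, $q=0$ and $b=1$. Whenever $\|\theta^\circ-\beta^*\|_2\le c_0$, Lemma A.1 gives (5) with $\kappa=\mu n'/\sigma_0$ and any $\zeta\ge\bar\mu\|\theta^\circ-\beta^*\|_2/\mu$. Here $\eta\asymp\nu_0$. In both cases below, $\|\theta^\circ-\beta^*\|_2^2$ and $E$ are $O(s\nu^2+m^2)$, so the required smallness conditions hold.

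If $m\le\nu_0$, take $\theta^\circ=\hat\omega_0$ and $D=0$. By (10) we may take $\zeta^2=C(s\nu^2+m^2)$, which yields
$$
\|\hat\beta-\hat\omega_0\|_2^2+\nu_0\|\hat\beta-\hat\omega_0\|_1\lesssim s\nu^2+m^2 .\tag{12}
$$
The $\ell_2$ bound in (6) follows from (10) and (12). Since $\nu\vee m\le\nu_0$, (12) also gives $\|\hat\beta-\hat\omega_0\|_1\lesssim s\nu+m$. The $\ell_1$ bound then follows from (11) and Assumption 3.3.

If $m>\nu_0$, take $\theta^\circ=\beta^*+e$. Then $\theta^\circ-\hat\omega_0=\beta^*-\omega_\alpha$, so we may take $D=C_1m$ and $\zeta^2=C(s\nu^2+m\nu)$. Since $\nu\le\nu_0$,
$$
\|\hat\beta-\beta^*-e\|_2^2+\nu_0\|\hat\beta-\beta^*-e\|_1\lesssim s\nu^2+m\nu_0 .
$$
Together with (11), this gives (6). The debiasing step fails with probability at most $p^{-6}$.

Finally, the derivations of (10) and (12) use neither Assumption 3.3 nor $m\le\nu_0$. This proves the last assertion. $\square$

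## A.5 Proof of Theorem 3.2

Take $N(0,I_p)$ covariates and independent errors $\sigma_k(Z-z_\tau)$, where $Z$ is standard normal with $\tau$-quantile $z_\tau$. Assumptions 3.1 and 3.2 hold, and Assumption 3.3 was verified in Section 3. Let $P_0$ be the law in which all coefficients vanish.

First give every study the coefficient $\beta$. Then $\mathrm{KL}(P_\beta\|P_0)=I\|\beta\|_2^2/2$. Lemma A.3 with $q=s$ and $h=\sqrt{\log p/I}/8$ gives the first term of each bound.

Next, for $m>0$, give the target the coefficient $\beta$ and every source the coefficient zero. Take $q=1\vee(s\wedge\lfloor m/\nu_0\rfloor)$ and $h=(m\wedge\nu_0)/8$. Then $\|\beta\|_1\le m$, and the divergence is $n_0qh^2/(2\sigma_0^2)\le q\log p/64$. Moreover,
$$
qh^2\asymp m^2\wedge m\nu_0\wedge s\nu_0^2,\qquad qh\asymp m\wedge s\nu_0 .
$$
Lemma A.3 gives the second term of each bound. The larger of the two terms is at least half their sum. $\square$

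## A.6 Proof of Theorem 3.3

Let all covariates be uniform on $\{-1,1\}^p$. Consider $\beta\in\{0,h\}^p$ with $s$ nonzero entries, where $h=c\sqrt{\Gamma_r\log p/I_*}$ and $c\le1$. Then $|x^{\mathrm T}\beta|\le sh\le1$.

Use the objects of Lemma A.4 and set $K=\lceil2I_*/(r\iota)\rceil$. Give each source an independent type $j\sim\pi$ and the scale $2^j$. Given its type and covariates, draw its responses independently from the densities $g_{j,x^{\mathrm T}\beta}$. Give the target the coefficient $\beta$ and Gaussian errors as in Section A.5.

For every assignment of types, all studies have quantile coefficient $\beta$. Assumptions 3.1 and 3.2 hold, and Assumption 3.3 holds with $m=0$.

Let $P_\beta$ be the law of the data averaged over the types. Since $\mathrm{KL}\le\chi^2$ and $\mathbb E(x^{\mathrm T}\beta)^2=\|\beta\|_2^2$, Lemma A.4 gives
$$
\mathrm{KL}(P_\beta\|P_0)\lesssim\Big(\frac{Kr\iota}{\Gamma_r}+\frac{n_0}{\sigma_0^2}\Big)sh^2\lesssim\frac{I_*sh^2}{\Gamma_r}=c^2s\log p .
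$$
For $c$ small enough, Lemma A.3 provides a $\beta$ under which the claimed error occurs with probability at least $3/4$.

The information of the sources is a sum of independent variables in $[0,3]$ with mean at least $2I_*$. By Chebyshev's inequality, $\mathbb P(I<I_*)\le6/I_*\le1/4$ for large $p$. The error event and the event $I\ge I_*$ therefore occur together with probability at least $1/2$. Hence some fixed assignment of types has $I\ge I_*$ and error probability at least $1/2$. $\square$

# B Proofs of the lemmas

## B.1 Proof of Lemma A.1

Put $\Delta=\theta-\omega^{(k)}$, and let $F_k(\cdot\mid x)$ be the conditional distribution function of the error. Then $Q_k(\theta)=\mathbb E\,G_x(x^{\mathrm T}\Delta)$, where $G_x(t)=\int_0^t\{F_k(u\mid x)-\tau\}\,du$ is convex. The gradient bound follows from $|G_x'(t)|\le C_0|t|/\sigma_k$ and Cauchy–Schwarz.

Suppose that $\|\Delta\|_2\le c_0$ and $\|d\|_2\le c_0\sigma_k$. The first-order remainder of $G_x$ is nonnegative. It is at least $(x^{\mathrm T}d)^2/(2C_0\sigma_k)$ on the event $|x^{\mathrm T}\Delta|+|x^{\mathrm T}d|\le\sigma_k/C_0$. Since $\sigma_k\ge1$, Markov's inequality bounds the probability of the complement by $Cc_0$. By Cauchy–Schwarz, the complement contributes at most $C\sqrt{c_0}\|d\|_2^2$ to $\mathbb E(x^{\mathrm T}d)^2$.

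For $c_0\le1$ small enough, the remainder of $Q_k$ is therefore at least $\|d\|_2^2/(4C_0^2\sigma_k)$. For larger $d$, convexity along the ray gives the lower bound $c_0\|d\|_2/(4C_0^2)$. Take $\mu=c_0/(4C_0^2)$. $\square$

## B.2 Proof of Lemma A.2

Let $\varepsilon_i$ be independent random signs. We use the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). For a convex increasing $\Phi$, a bounded set of vectors $t$, and 1-Lipschitz functions $\varphi_i$ vanishing at zero, it states that
$$
\mathbb E\Phi\Big(\tfrac12\sup_t\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|\Big)\le\mathbb E\Phi\Big(\sup_t\Big|\sum_i\varepsilon_it_i\Big|\Big).
$$
Each weighted loss increment is such a function of $t_i=w_ix_i^{\mathrm T}d$. With $\xi=\sum_i\varepsilon_iw_ix_i$, symmetrization and contraction give $\mathbb Ee^{\gamma\Xi}\le\mathbb E\exp(4\gamma\sup_d|\xi^{\mathrm T}d|)$ for $\gamma>0$.

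Separating the $q$ largest coordinates of $\xi$ from the rest shows that
$$
\sup_d|\xi^{\mathrm T}d|\le\frac{2T}{\sqrt q}\max_{|H|=q}\|\xi_H\|_2\le\frac{4T}{\sqrt q}\max_{u\in\mathcal N}\xi^{\mathrm T}u .
$$
Here $\mathcal N$ is a union of $1/2$-nets of the unit spheres supported on $q$ coordinates, and $|\mathcal N|\le(5p)^q$.

By Assumption 3.2 and the power series of $\cosh$, we have $\mathbb E\exp(t\varepsilon_ix_i^{\mathrm T}u)\le\exp(C_0^2t^2)$ for $|t|\le1/C_0$. Choose $\gamma=q\sqrt{\log p/V}/(16C_0T)$. Since $w_i\le1$ and $V\ge q\log p$, this bound applies to each summand and yields
$$
\mathbb Ee^{\gamma\Xi}\le(5p)^qp^q\le p^{3q}.
$$
Markov's inequality at the level $9q\log p/\gamma$ completes the proof. $\square$

## B.3 Proof of Lemma A.3

There are at least $(p/q)^q\ge p^{q/2}$ supports of size $q$. At most $2^qp^{q/4}$ of them lie at Hamming distance less than $q/2$ from a given one. For large $p$, a greedy choice therefore gives at least $p^{q/8}$ supports at mutual distance at least $q/2$.

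By Fano's inequality, any rule for identifying one of them has average error probability at least
$$
1-\frac{q\log p/64+\log2}{q\log p/8}\ge\frac34 .
$$
Apply this to the rule that selects the candidate nearest to $\hat\beta$ in the relevant norm. $\square$

## B.4 Proof of Lemma A.4

**The densities.** Let $\phi$ be the density that equals $1/17$ on $[-8,8]$ and decreases linearly to zero at $\pm9$. Let $u$ be the triangular density on $[2,4]$ with peak $u(3)=1$. Put $\phi_j(y)=2^{-j}\phi(2^{-j}y)$ and $u_j(y)=2^{-j}u(2^{-j}y)$. The supports of the $u_j$ have disjoint interiors.

Let $T_j$ be a mixture of $u_j,\dots,u_L$, to be chosen below, and write $\bar T_j(y)=T_j(y)+T_j(-y)$. With $\varpi=\tau\wedge(1-\tau)$, define
$$
\begin{aligned}
g_j(y)&=\varpi\phi_j(y)+(\tau-\varpi/2)T_j(-y)+(1-\tau-\varpi/2)T_j(y),\\
g_{j,t}(y)&=g_j(y)+\frac{\varpi t}{17\cdot2^j}\{T_j(y)-T_j(-y)\}.
\end{aligned}
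$$
Since $g_j\ge\varpi\bar T_j/2$, we have $0\le g_{j,t}\le2g_j$ for $|t|\le1$. The mass of $g_j$ on $(-\infty,t]$ is $\tau+\varpi t/(17\cdot2^j)$, and the perturbation cancels the second term. Thus $g_{j,t}$ has $\tau$-quantile $t$. The other claims in (i) follow from the scaling of $\phi_j$ and of $u_l$, $l\ge j$.

**Reduction of (ii).** Put
$$
G_j(y)=\pi_j2^{-j}\bar T_j(y_1)\prod_{a=2}^rg_j(y_a).
$$
Telescope each product in $M_t-M_0$, and use $g_{j,t}\le2g_j$ and the symmetry of $M_0$ in its arguments. This gives
$$
\chi^2(M_t\|M_0)\lesssim\|t\|_2^2\int\frac{(\sum_jG_j)^2}{M_0}.
$$
Since $\bar T_L\lesssim g_L$ and $M_0\ge\pi_L\prod_ag_L(y_a)$, we have $\int G_L^2/M_0\lesssim\pi_L4^{-L}$. It remains to choose $\pi$ and the $T_j$ so that
$$
\pi_L4^{-L}+\int\frac{(\sum_{j<L}G_j)^2}{M_0}\lesssim\frac{\iota}{\Gamma_r}.\tag{13}
$$
For $j<L$, the function $G_j$ is supported in the cube $\mathcal C=[-8\cdot2^L,8\cdot2^L]^r$.

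**The cases $r=1,2$.** Use only the types $0$ and $L$, with $\pi_0=\frac12\,2^{-L(r+1)/2}$, and let $T_j=u_L$ for all $j$. On $\mathcal C$, type $L$ ensures that $M_0\gtrsim2^{-rL}$. Also $\int\bar T_0^2\lesssim2^{-L}$ and $\int g_0^2\lesssim1$. Hence
$$
\int G_0^2/M_0\lesssim\pi_0^2\,2^{(r-1)L}\lesssim4^{-L}.
$$
Since $\iota\ge\pi_0=\frac12\,4^{-L}2^{L(3-r)/2}\gtrsim4^{-L}\Gamma_r$, this proves (13).

**The case $r=3$.** Here we use every dyadic scale. Put $\gamma_j=L+1-j$ and $R_j=\sum_{l=j}^L\gamma_l$, so that $R_j\ge\gamma_j^2/2$. Choose
$$
\pi_j=\frac{4^j\gamma_j}{Z},\qquad T_j=\frac1{R_j}\sum_{l=j}^L\gamma_lu_l,
$$
where $Z$ is the normalizing constant. Then $\iota=R_0/Z\ge(L+1)^2/(2Z)$.

For $|y|\le8\cdot2^L$, let $l(y)$ be the smallest integer $l\ge0$ with $|y|\le8\cdot2^l$. Put $W(y)=2^{l(y)}/\gamma_{l(y)}$, which is nondecreasing in $|y|$. At a point of $\mathcal C$, the type $l=\max_al(y_a)$ contributes at least $c\pi_l8^{-l}$ to $M_0$. Therefore
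$$
1/M_0(y)\lesssim Z\{W(y_1)+W(y_2)+W(y_3)\}\quad\text{on }\mathcal C.\tag{14}
$$

On the support of $u_l$, we have $W\le2^l/\gamma_l$. For $j<L$, we have $W\le2^{j+1}$ on the support of $\phi_j$. It follows that $g_jW\lesssim1$ for $j<L$. Hence, for $j\le j'<L$,
$$
\int g_jg_{j'}\lesssim2^{-j'},\qquad\int g_jg_{j'}W\lesssim1 .
$$
Using $\int u_l^2\le2^{-l}$ and the disjoint supports, we also get
$$
\int\bar T_j\bar T_{j'}\le\frac{2\sum_{l\ge j'}\gamma_l^22^{-l}}{R_jR_{j'}}\lesssim\frac{2^{-j'}}{R_j},\qquad
\int\bar T_j\bar T_{j'}W\le\frac{2\sum_{l\ge j'}\gamma_l}{R_jR_{j'}}=\frac2{R_j}.
$$
After applying (14), each of the three resulting integrals factors over the coordinates. Since $\gamma_{j'}\le\gamma_j$,
$$
\int\frac{G_jG_{j'}}{M_0}\lesssim Z\,\pi_j\pi_{j'}2^{-j-j'}\,\frac{4^{-j'}}{R_j}=\frac{2^{j-j'}}{Z}\cdot\frac{\gamma_j\gamma_{j'}}{R_j}\lesssim\frac{2^{j-j'}}Z .
$$
Summing over $j\le j'<L$ and adding $\pi_L4^{-L}=1/Z$, we bound the left side of (13) by
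$$
\frac{C(L+1)}Z\lesssim\frac{\iota}{L+1}\asymp\frac{\iota}{\log(e\Lambda)} .
$$
This proves (13) for $r=3$. $\square$
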